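# Adding Any Number of Classifiers to a Majority Vote: Sharp Conditions in Terms of Odds

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lam and Suen showed that two independent classifiers improve a majority vote when the product of their odds exceeds the odds of every existing member. We extend this condition to any number of independent classifiers with unequal accuracies $q_j$. Suppose that their addition raises the number of votes required by $d$, and for $R>1$ let $L(R)=R^d\prod_j(1-q_j+q_j/R)$. We prove that the addition never lowers the correct rate of a majority vote of even size and mean odds at most $R$ if and only if $L(R)\le1$. For an individual committee of any size, with odds $r_i$ and any quota $k$, the same condition is sufficient provided that $\sum_i r_i/(r_i+R)\le k-4/3$, and the constant $4/3$ cannot be reduced. The equivalence can fail for odd committees, but it holds for majority vote when the new classifiers are equally accurate. If the new classifiers depend on one another but not on the old ones, then $E[R^{d-Y}]\le R/(R+1)$, where $Y$ counts their correct votes, suffices for every majority vote of mean odds at most $R$.**

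***Index Terms*—Classifier combination, Condorcet jury theorem, majority vote, odds, Poisson binomial distribution.**

## I. Introduction

A recognition system that combines classifiers by voting is often enlarged as new classifiers become available. Its designer then needs to know whether a given group of candidates will raise the correct rate or lower it. The same question for human committees was studied by Feld and Grofman [5], and Karotkin and Paroush [9] examined the resulting choice of committee size.

Lam and Suen [10] gave two explicit answers for independent classifiers. Two new votes help if the product of their odds exceeds the odds of each old vote. Three new votes help a committee of any odd size if all the votes have a common accuracy of at least $(1+\sqrt5)/4$. Sapir [13] later obtained a necessary and sufficient condition for the addition of two jurors, in terms of a generalized mean of the competences. Other work treats randomly chosen subcommittees [3] and conditionally identical votes [11]. For a larger group of specified, unequal classifiers, the conditions for pairs can be applied repeatedly. This fails as soon as one intermediate step is harmful, which can happen even though the whole group is beneficial.

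Two results outside voting theory are also close to our subject. Fokkink, Papavassiliou and Pelekis [6] compare the tail of a sum at its mean before and after an independent term is added, when the means are integers. Mu, Pomatto, Strack and Tamuz [12] prove that adding a gamble $Z$ with $E[R^{-Z}]\le1$, which is a bound on the riskiness index of [2], improves every tail of an independent variable whose density $g$ has $g(x)R^{-x}$ decreasing on the whole line. We use the same exponential moment. However, a vote count is bounded below and so cannot satisfy the analogous hypothesis.

In this paper we show that the two conditions of [10] are instances of one inequality, which applies to any number of new votes. Section III proves that it is sufficient for an individual committee under a condition with the best possible constant, and gives a converse. Section IV proves that it is necessary and sufficient over all even committees of bounded mean odds, and over odd ones when the new votes are equally accurate. Section V allows dependence among the new votes, and Section VI gives examples and a consequence for error rates.

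## II. The Problem of Added Votes

A committee has $N$ experts, who are correct with probabilities $p_i\in[0,1]$ and have odds $r_i=p_i/(1-p_i)$. Its *mean odds* is $\bar r=N^{-1}\sum r_i$. The committee is correct when the number $X$ of correct votes reaches an integer *quota* $k$.

We add $m$ experts with probabilities $q_j\in[0,1]$, of whom $Y$ are correct, and raise the quota to $K=k+d$, where $d\ge0$ is an integer. For *majority quotas*, $k=\lfloor N/2\rfloor+1$ and $K=\lfloor (N+m)/2\rfloor+1$, so that a tie is not counted as correct. **All votes are independent, except in Section V.**

With $Z=Y-d$, the change in the correct rate is

$$\Delta=P(X+Y\ge K)-P(X\ge k)=\sum_xP(X=x)\,\gamma(x),\tag{2.1}$$

where $\gamma(x)=P(Z\ge k-x)-\mathbf 1_{\{x\ge k\}}$. When all experts have the same accuracy $p$, we write $P_C(N)$ for the correct rate of a majority of $N$. Our starting point is the following.

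*Theorem 0 (Lam and Suen [10]):* Assume majority quotas and probabilities in $(0,1)$.

1) If $m=2$ and $q_1q_2/[(1-q_1)(1-q_2)]>\max_i r_i$, then $\Delta>0$. Equality is allowed in the hypothesis when $N$ is even.
2) If $p\ge(1+\sqrt5)/4$, then $P_C(2n+2)>P_C(2n-1)$ for all $n\ge1$.

Throughout, $R>1$ and $w=1/R$. Define

$$L(R)=E[R^{d-Y}]=R^d\prod_{j=1}^m(1-q_j+q_jw).\tag{2.2}$$

For $m=2$ and $d=1$,

$$L(R)-1=(R-1)\left[(1-q_1)(1-q_2)-q_1q_2/R\right],$$

so $L(R)\le1$ says that the product of the two odds is at least $R$. For $m=3$, $d=2$, $q_j=p$ and $R=p/(1-p)$, it says that $8p^2(1-p)\le1$, that is, $p\ge(1+\sqrt5)/4$. Table I shows how far we extend these two cases.

**TABLE I. Scope of the conditions**

| Result | Old votes | New votes | Type of condition |
|---|---|---|---|
| Theorem 0, part 1 | bounded odds | two | sufficient |
| Sapir [13] | known accuracies | two | exact |
| Theorem 1 | known accuracies, any quota | any number | sufficient, with best constant |
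| Theorem 2 | even $N$, $\bar r\le R$ | any number | exact over the class |
| Theorem 3 | odd $N$, $\bar r\le R$ | any number, equally accurate | exact over the class |
| Theorem 4 | any $N$, $\bar r\le R$ | any number, mutually dependent | sufficient |

We call a sum of independent indicators a *Bernoulli sum*. If its probabilities $P(S=x)$ are multiplied by $w^x$ and normalized, the result is again a Bernoulli sum, in which each parameter $p$ becomes $\tilde p=p/(p+R(1-p))$. We call this the *tilted* sum. The tilted means of the old and the enlarged committee are

$$B(R)=\sum_i\tilde p_i=\sum_i\frac{r_i}{r_i+R},\qquad B^+(R)=B(R)+\sum_j\tilde q_j,$$

where an expert with $p_i=1$ contributes 1.

The *worth* $\alpha_j\in[0,1]$ of a new vote is defined by $w^{\alpha_j}=1-q_j+q_jw$. It is the certainty equivalent of the vote under exponential utility, and it increases continuously from 0 to 1 with $q_j$. We have

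$$L(R)\le1\iff\sum_j\alpha_j\ge d,\qquad\text{and}\qquad \tilde q_j=\frac{R^{\alpha_j}-1}{R-1}\le\alpha_j,\tag{2.3}$$

the last inequality by convexity.

We use three classical facts about a Bernoulli sum $S$ with $n$ terms.

- **F1** (Newton's inequalities). The sequence $P(S=x)/\binom nx$ is log-concave without internal zeros. Hence so is $P(S=x)$.
- **F2** (Hoeffding [7]). For any function $h$, the minimum of $E\,h(S)$ with $n$ and $ES$ fixed is attained when all the parameters other than 0 and 1 are equal.
- **F3** (Darroch [4]). If $y$ is an integer with $y\le ES$, then $P(S=y-1)\le P(S=y)$.

The next lemma is a standard likelihood ratio comparison.

*Lemma 1:* Fix $k$, $d$ and any distribution of $Y$. If $\Delta\ge0$ with $X'$ in place of $X$, then $\Delta\ge0$ for $X$, in each of these cases:

a) $X'$ is $X$ plus further independent votes with probabilities less than 1;

b) $\bar r\le R$, and $X'$ is binomial with $N$ trials of odds $R$.

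*Proof:* Let $f$ and $g$ be the probability functions of $X$ and $X'$. In a) it suffices to add one vote, of probability $p$. Then $g(x)/f(x)=1-p+pf(x-1)/f(x)$ is nondecreasing on the support of $f$ by F1. In b), the sequence $f(x)/\binom Nx$ is log-concave and its first ratio is $\bar r\le R$.

In both cases, therefore, the support of $g$ contains that of $f$, and $f/g$ is nonincreasing on it. So there is $\lambda\ge0$ with $f\ge\lambda g$ for $x<k$ and $f\le\lambda g$ for $x\ge k$. Since $\gamma\ge0$ for $x<k$ and $\gamma\le0$ for $x\ge k$, we obtain $\sum f\gamma\ge\lambda\sum g\gamma$. ∎

## III. General Results on the Addition of Votes

*Theorem 1:* Let $R>1$, and let the sizes, accuracies and quotas be arbitrary as in Section II.

1) If $L(R)\le1$ and $B(R)\le k-\frac43$, then $\Delta\ge0$.
2) If $L(R)\ge1$ and $B^+(R)\ge K+1$, then $\Delta\le0$.
3) No smaller absolute constant can replace $\frac43$ in 1), even for majority quotas.

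We prove part 1 first for $d=1$ and then in general. Lowering the $q_j$ cannot increase $\Delta$, so by (2.3) we may assume in part 1 that $\sum\alpha_j=d$. The case $d=0$ is trivial.

### A. Raising the Quota by One

*Lemma 2:* Let $f$ be the probability function of a Bernoulli sum with mean $k-\frac43$, and put $D_j=f(k-j)-f(k+1-j)$. Then $D_1\ge0$, and $D_j\ge(4-3j)D_1$ for all $j\ge1$.

*Proof:* Each assertion is linear in $f$. By F2 we may assume that the sum is an integer constant plus a binomial variable with parameters $n$ and $u$. Since the mean is not an integer, $n\ge1$ and $0<u<1$. After subtracting the constant from $k$, we have $nu=k-\frac43$ and $2\le k\le n+1$.

Let $\varepsilon=1-u$, and let $b$ be the binomial probability function with parameters $n+1$ and $u$. For every integer $y$,

$$f(y-1)-f(y)=\frac{b(y)\,[\,y-(n+1)u\,]}{(n+1)u\varepsilon}.\tag{3.1}$$

Thus $D_j$ is a fixed positive multiple of $b(k+1-j)(\frac43+\varepsilon-j)$. In particular $D_1>0$, and $D_j=0$ for $j>k+1$. It remains to show that, for $2\le j\le k+1$,

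$$\lambda_1\cdots\lambda_{j-1}\left(j-\tfrac43-\varepsilon\right)\le(1+3\varepsilon)\left(j-\tfrac43\right),\tag{3.2}$$

where

$$\lambda_i=\frac{b(k-i)}{b(k+1-i)}=\frac{(k+1-i)\varepsilon}{(k-1-i)\varepsilon+i-\frac13}.$$

Here $\lambda_1\le\max(1,3\varepsilon)$, and $\lambda_i<1$ for $i\ge3$. This proves (3.2) if $j=2$ or $\lambda_2\le1$.

Suppose now that $j\ge3$ and $\lambda_2>1$, which forces $\varepsilon>\frac56$. If $k\ge3$, then

$$\lambda_1\lambda_2\le\frac{3\varepsilon}{\varepsilon+2/3}\cdot\frac{6\varepsilon}5\le\frac{54}{25}<1+3\varepsilon,$$

and (3.2) follows. If $k=2$, then $j=3$, and the left side of (3.2) equals $3\varepsilon^2\le\frac53(1+3\varepsilon)$. ∎

*Proof of Theorem 1, part 1, for $d=1$:* By Lemma 1a) we may add old votes, keeping $k$ fixed, until $B(R)=k-\frac43$. Let $f$ be the tilted probability function of $X$, so that $P(X=x)=CR^{x-k}f(x)$ with $C>0$. Put

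$$G(z)=E[z^Y],\qquad \Omega(z)=\sum_{j\ge0}P(Y>j)z^j=\frac{1-G(z)}{1-z},\qquad \omega_j=P(Y>j)w^j.$$

The total worth is 1, so $G(w)=w$ and $\Omega(w)=1$. Hence $\sum_{j\ge1}\omega_j=P(Y=0)$, and (2.1) becomes

$$\frac\Delta C=\sum_{j\ge1}\omega_jf(k-j)-P(Y=0)f(k)=\sum_{j\ge1}\omega_j(D_1+\cdots+D_j).\tag{3.3}$$

By Lemma 2,

$$\frac\Delta C\ge\frac{D_1}2\sum_{j\ge1}\omega_j\,j(5-3j)=\frac{D_1w}2\left[2\Omega'(w)-3w\Omega''(w)\right].$$

We have $\Omega(z)=\int_0^1G'(1-s+sz)\,ds$. With $x_s=1-s+sw$, the last bracket is therefore

$$\int_0^1s\left[2G''(x_s)-3s\,wG'''(x_s)\right]ds.\tag{3.4}$$

For $x\ge w$, let $e_i$ be the elementary symmetric functions of the numbers $q_j/(1-q_j+q_jx)$. Then $G''=2e_2G$ and $G'''=6e_3G$. Also $3e_3\le e_1e_2$, and $we_1\le\sum\tilde q_j\le1$ by (2.3). It follows that $wG'''(x)\le G''(x)$, so (3.4) is at least

$$\int_0^1s(2-3s)\,G''(x_s)\,ds.$$

The function $s(2-3s)$ has integral zero and changes sign once, from positive to negative. Since $G''(x_s)$ is nonincreasing in $s$, the integral is nonnegative. ∎

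### B. Raising the Quota by Any Amount

To *merge* two new votes of worths $\alpha$ and $\alpha'$ is to replace them by votes of worths $\min(\alpha+\alpha',1)$ and $\max(\alpha+\alpha'-1,0)$. Varying two parameters at a time is the method of [7], and this particular move is the one used in pipage rounding [1].

The generating functions of the pair before and after merging agree at $z=1$ and at $z=w$. Their difference is thus $c(z-1)(z-w)$ for some constant $c$. We have $c\ge0$, as is seen from the coefficient of $z^2$ if $\alpha+\alpha'\le1$, and from the constant term otherwise. If $S$ is the sum of all the other votes, old and new, it follows that

$$\Delta_{\rm before}-\Delta_{\rm after}=c\,\sigma(S),\qquad\sigma(S)=P(S=K-2)-wP(S=K-1).\tag{3.5}$$

*Proof of Theorem 1, part 1, for $d\ge2$:* We use induction on $d$ and, for fixed $d$, on $m$. Votes of worth 0 can be deleted.

Call the new votes *separable* if some subset of them has total worth exactly 1. In that case, adding the subset and raising the quota to $k+1$ does not lower the correct rate, by Section III-A. By (2.3), the resulting committee has tilted mean at most $(k+1)-\frac43$. The remaining votes have worth $d-1$, so the induction hypothesis gives $\Delta\ge0$. This covers separable votes for every $m$, including the smallest case $m=d$.

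If the votes are not separable, choose $i\ge2$ such that

$$\alpha_1+\cdots+\alpha_{i-1}<1<\alpha_1+\cdots+\alpha_i.$$

Let $S$ be the sum of all votes except new vote $i$. Let $S'$ be the sum of all votes except new votes 1 and $i$, and let $g$ be its probability function.

*Case 1: $\sigma(S')\ge0$.* By (3.5), merging votes 1 and $i$ does not increase $\Delta$. The merge produces either a vote of worth 1, which makes the votes separable, or a vote of worth 0, which reduces $m$. In both cases $\Delta\ge0$.

*Case 2: $\sigma(S')<0$.* Then $g(K-2)<wg(K-1)$, and log-concavity gives $g(K-3)\le wg(K-2)$. Hence

$$\sigma(S)=(1-q_1)\sigma(S')+q_1\left[g(K-3)-wg(K-2)\right]\le0.$$

Split vote $i$ into two votes of total worth $\alpha_i$, one of which has worth $1-\alpha_1-\cdots-\alpha_{i-1}$. Merging these two restores vote $i$, so by (3.5) the split does not increase $\Delta$. After the split the votes are separable, and again $\Delta\ge0$. ∎

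### C. The Converse and the Best Constant

*Proof of Theorem 1, part 2:* Here $\sum\alpha_j\le d$. Include further new votes, keeping $d$ fixed, until equality holds. This decreases neither $\Delta$ nor $B^+(R)$.

Now merge any two votes whose worths lie strictly between 0 and 1. The sum $S$ of the other votes has tilted mean at least $K-1$, so F3 gives $\sigma(S)\le0$. By (3.5), the merge does not decrease $\Delta$. Nor does it decrease $B^+(R)$, because $\tilde q_j$ is a convex function of $\alpha_j$.

The total worth is an integer, so after finitely many merges every worth is 0 or 1. Then $Y=d$ with certainty and $\Delta=0$. ∎

*Proof of Theorem 1, part 3:* Let $1<c<\frac43$. Choose an integer $l\ge3$ and $0<\varepsilon_0<\frac12$ such that $c+\varepsilon_0+\frac2{3l}<\frac43$. Let $d=1$, and let $Y$ be binomial with parameters $l$ and $1/l$. Let $k=\lfloor n(1-\varepsilon_0)\rfloor$, and let $X$ be binomial with parameters $n$ and $u=(k-c)/n$.

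Since $\Omega(1)=EY=1$, identity (3.3) holds with $w=C=1$. In the notation of (3.1),

$$D_i=\frac{b(k+1-i)\,(c+\varepsilon-i)}{(n+1)u\varepsilon}.$$

As $n\to\infty$, we have $\varepsilon\to\varepsilon_0$ and $b(k+1-i)/b(k)\to1$ for each fixed $i$. Therefore

$$\frac{(n+1)u\varepsilon}{b(k)}\,\Delta\ \longrightarrow\ (c+\varepsilon_0-1)\Omega'(1)-\tfrac12\Omega''(1)=\frac{l-1}{2l}\left(c+\varepsilon_0+\frac2{3l}-\frac43\right)<0.$$

Fix a large $n$ for which $\Delta<0$. For $R>1$, choose the $p_i$ with $\tilde p_i=u$ and the $q_j$ with worth $1/l$. Then $B(R)=k-c$ and $L(R)=1$. By continuity, $\Delta<0$ when $R$ is close to 1.

Finally, append old experts with $p_i=0$ until $N=2k-2$ or $N=2k-1$. Append $l-2$ new experts with $q_j=1$, and raise $d$ to $l-1$. Both quotas are now majority quotas, while $B(R)$, $L(R)$ and $\Delta$ are unchanged. ∎

We add three remarks.

1) Suppose that $EY>d$ and $P(Y<d)>0$. Since $L$ is convex in $\log R$, there is a unique $\rho>1$ with $L(\rho)=1$, and it depends only on the new votes and $d$. The single sum $B(\rho)\in[0,N]$ then tells us that $\Delta\ge0$ or that $\Delta\le0$, unless it lies between $k-\frac43$ and $k+d+1$. The length of this interval does not depend on $N$.

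2) Each old expert contributes at most 1 to $B(R)$. A single outstanding expert therefore has a limited effect on Theorem 1, whereas it alone determines the condition in Theorem 0.

3) The fraction $\frac13$ in the constant comes from the skewness of the Poisson law, which is the limit of $Y$ in the last proof. It resembles the $\frac13$ in Ramanujan's equation, studied for binomial laws in [8].

## IV. Exact Conditions for Majority Vote

We now take $k=\lfloor N/2\rfloor+1$ and ask which groups of new votes are safe for all committees with $\bar r\le R$. Consider the Laurent polynomial

$$\Phi(z)=\frac{1-E[z^Z]}{1-z}=\sum_j\phi_jz^j,\qquad\phi_j=P(Z>j)-\mathbf 1_{\{j<0\}}=\gamma(k-1-j).$$

If all the old votes have odds $R$, then (2.1) gives

$$\Delta=C\sum_j\binom N{k-1-j}\phi_jw^j,\qquad C>0.\tag{4.1}$$

After division by $\binom N{k-1}$, this finite sum tends to $\Phi(w)=(1-L(R))/(1-w)$ as $N\to\infty$. Hence, for these committees,

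$$L(R)>1\ \Longrightarrow\ \Delta<0\text{ for all large }N.\tag{4.2}$$

### A. Addition of Any Votes to an Even Committee

*Theorem 2:* Fix $R>1$, any accuracies $q_1,\dots,q_m$, and $d\ge0$; majority vote is the case $d=\lfloor m/2\rfloor$. Then $\Delta\ge0$ for every majority committee of even size with $\bar r\le R$ if and only if

$$R^d\prod_{j=1}^m\left(1-q_j+\frac{q_j}R\right)\le1.$$

The proof rests on an inequality for a single vote.

*Lemma 3:* Fix $0<t<\pi$ and let $\theta=\log R$. For $0\le u\le1$, define

$$\alpha(u)=\frac{\log(1+(R-1)u)}\theta,\qquad 1-u+ue^{it}=e^{-a(u)+i\psi(u)},\qquad\beta(u)=\alpha(u)t-\psi(u),$$

where $0\le\psi(u)\le t$. Then $|\beta(u)|\sin t\le a(u)(R-\cos t)$.

*Proof:* Let $Q(u)=e^{-2a(u)}=1-2u(1-u)(1-\cos t)$. Then

$$a'=\frac{(1-2u)(1-\cos t)}Q,\qquad \psi'=\frac{\sin t}Q.$$

The function $F=(R-\cos t)a-\beta\sin t$ vanishes at $u=0$ and at $u=1$, and

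$$F'(u)=\frac{(1-\cos t)\,[R+1-2u(R-\cos t)]}{Q(u)}-\frac{(R-1)\,t\sin t}{\theta\,[1+(R-1)u]}.$$

Multiplying by the positive quantity $Q(u)[1+(R-1)u]$ gives a quadratic in $u$. Its leading coefficient is

$$-2(1-\cos t)(R-1)\left(R-\cos t+\frac{t\sin t}\theta\right)<0.$$

Its value at $u=0$ is

$$(R+1)\sin t\left[\tan\frac t2-\frac t\theta\tanh\frac\theta2\right]>0,$$

because $\tan x>x>\tanh x$ for $0<x<\pi/2$, and $\tanh x<x$ for all $x>0$. So $F$ first increases and then decreases, and $F\ge0$ on $[0,1]$. This is the required bound for $\beta(u)$.

For the other sign, note that $\psi(u)+\psi(1-u)=t$ and $\alpha(u)\ge u$. Hence $-\beta(u)\le\beta(1-u)$. Since $a(1-u)=a(u)$, the bound at $1-u$ completes the proof. ∎

*Proof of Theorem 2:* Necessity is (4.2). For sufficiency, we may assume by Lemma 1b) that all $N=2n$ old votes have odds $R$. We may also lower the $q_j$ until $\sum\alpha_j=d$. Since

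$$\binom{2n}{n-j}=\frac1\pi\int_0^\pi\left(2\cos\frac t2\right)^{2n}\cos jt\,dt,$$

equation (4.1) becomes

$$\Delta=\frac C\pi\int_0^\pi\left(2\cos\frac t2\right)^{2n}\operatorname{Re}\Phi(we^{it})\,dt.$$

We show that the integrand is nonnegative. By (2.3), $\alpha_j=\alpha(\tilde q_j)$, and so

$$E[(we^{it})^Z]=\prod_je^{-i\alpha_jt}\,(1-\tilde q_j+\tilde q_je^{it})=e^{-a-i\beta},$$

where now $a=\sum_j a(\tilde q_j)\ge0$ and $\beta=\sum_j\beta(\tilde q_j)$. Consequently

$$\begin{aligned}R\,e^{a}\,|1-we^{it}|^2\operatorname{Re}\Phi(we^{it})&=(e^a-\cos\beta)(R-\cos t)-\sin\beta\,\sin t\\&\ge a(R-\cos t)-|\beta|\sin t.\end{aligned}$$

The last expression is nonnegative, by Lemma 3 summed over the new votes. ∎

For $m=2$, Theorem 2 gives the even case of Theorem 0, part 1, in nonstrict form and with the mean odds in place of the largest. That case also follows from F1 and the exact condition for pairs. The new content is the equivalence for every $m$.

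### B. Addition of Equally Accurate Votes to an Odd Committee

Theorem 2 does not carry over to odd committees without a further hypothesis.

*Example 4.1:* Add four votes with accuracies $1,\frac12,\frac12,\frac12$ to a single expert of accuracy $p$ and odds $R$. Here $L(R)=(R+1)^3/(8R^2)$, which is at most 1 for $R\le2+\sqrt5$. However, the new correct rate is $\frac12+\frac38p$, and this is less than $p$ as soon as $R>4$.

Theorem 1 limits the size of this discrepancy. By concavity, $B(R)\le N\bar r/(\bar r+R)$. So for odd $N\ge3$ and arbitrary new votes, $L(R)\le1$ implies $\Delta\ge0$ whenever

$$\bar r\le\frac{3N-5}{3N+5}\,R.\tag{4.3}$$

When the new votes are equally accurate, there is no discrepancy.

*Theorem 3:* Fix $R>1$, let $q_1=\dots=q_m=q$, and let $d=\lceil m/2\rceil$. Then $\Delta\ge0$ for every majority committee of odd size with $\bar r\le R$ if and only if $L(R)\le1$.

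*Proof:* Necessity is (4.2). For sufficiency, the cases $q=0$ and $q=1$ are trivial. By Lemma 1b), we may assume that all $N=2n-1$ old votes have odds $R$.

Let $v_z=P(Z=z)$, and put $t_z=w^zv_z/v_{-z}$ for $0\le z\le d$. Then

$$t_z=\left(\frac{wq^2}{(1-q)^2}\right)^z\eta_z,$$

where $\eta_z=1$ for even $m$ and $\eta_z=(d-z)/(d+z)$ for odd $m$. Thus $t_z$ is log-concave with $t_0=1$. It follows that $t_z-1$ changes sign at most once, from nonnegative to negative.

The numbers $c_j=\binom{2n-1}{n-j}=\binom{2n-1}{n+j-1}$ are nonincreasing for $j\ge1$. Let $A_z=\sum_{j=1}^zc_jR^{j-1}$. Conditioning on $Z$ gives, for some $C>0$,

$$\frac\Delta C=\sum_{z=1}^d\left[v_zw^z\sum_{j=1}^zc_jR^{z-j}-v_{-z}A_z\right]\ge\sum_{z=1}^dv_{-z}(t_z-1)A_z,$$

where the last step is the rearrangement inequality.

The ratio $A_z/(R^z-1)$ is positive and nonincreasing, being a fixed multiple of a running weighted average of the $c_j$. Let $h$ be its value at the last $z\ge1$ with $t_z\ge1$, or at $z=1$ if there is none. Then

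$$\frac\Delta C\ge h\sum_{z=1}^dv_{-z}(t_z-1)(R^z-1)=h\,[1-L(R)]\ge0.\qquad∎$$

*Corollary 1:* Let $\frac12<p<1$ and $j\ge1$. Then $P_C(2n+2j)\ge P_C(2n-1)$ for all $n\ge1$ if and only if

$$2p\,[4p(1-p)]^j\le1.$$

*Proof:* Take $m=2j+1$, $d=j+1$, $q=p$ and $R=p/(1-p)$. The displayed expression is $L(R)$, so Theorem 3 and (4.2) apply. ∎

For $j=1,2,3$, the thresholds on $p$ are approximately $0.809$, $0.695$ and $0.641$. The first is the threshold in Theorem 0.

## V. Relaxation of Independence Among the New Votes

Classifiers that are developed together often share features or training data. In this section $Y$ may have any distribution on $\{0,\dots,m\}$, and $L(R)=E[R^{d-Y}]$. The old votes remain independent of one another and of $Y$. Neither Lemma 1 nor (4.2) used independence among the new votes, so $L(R)\le1$ is still necessary for safety over all committees with $\bar r\le R$. Strengthening it by the factor $R/(R+1)$ makes it sufficient.

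*Theorem 4:* Let $N$ be even or odd, $k=\lfloor N/2\rfloor+1$, and $\bar r\le R$. If $L(R)\le R/(R+1)$, then $\Delta\ge0$.

*Proof:* By Lemma 1b), assume that all the old votes have odds $R$. There is $C>0$ such that, for every integer $y$,

$$P(X<k+y)=CR^y\sum_{i\ge0}w^i\binom N{k-1+y-i}.$$

List the coefficients $\binom Nx$ in decreasing order, starting at position 0. Those in positions $2i$ and $2i+1$ are at most $\binom N{k-1-i}$. By the rearrangement inequality,

$$P(X<k+y)\le CR^y(1+w)\sum_{i\ge0}w^{2i}\binom N{k-1-i}\le(1+w)R^y\,P(X<k).$$

Putting $y=d-Y$ and taking expectations gives

$$P(X+Y<K)\le(1+w)L(R)\,P(X<k)\le P(X<k).\qquad∎$$

## VI. Application to Pattern Recognition

We return to independent votes and majority quotas.

*Example 6.1:* Four candidates have accuracies $0.95$, $0.6$, $0.6$ and $0.6$. Then $d=2$ and $L(6)=15/16$. By Theorem 2, they can be added without loss to any even committee of mean odds at most 6.

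This conclusion cannot be reached one pair at a time. A pair is harmful exactly when the product of its odds is less than $P(X=k)/P(X=k-1)$ for the committee it joins. Every pairing of the candidates contains the pair $(0.6,0.6)$, whose product is $2.25$.

Take two old experts of odds 6. The ratio is 3 if the weak pair is added first, and $1080/310.5\approx3.48$ if it is added second. So that step is harmful in either order. Nevertheless, the four candidates together raise the correct rate from $0.7347$ to $0.8347$.

*Example 6.2:* Add the same candidates to nine experts, one of accuracy $0.999$ and eight of accuracy $0.7$. The largest odds is 999 and the mean odds is about 113, so conditions based on these quantities do not apply. However, $B(6)\approx3.23\le5-\frac43$, and Theorem 1 gives $\Delta\ge0$.

Since Theorem 1 allows any quota, it also applies to substitution errors, for committees of either parity.

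*Corollary 2:* Suppose that the old and new experts make a particular mistake independently, with probabilities $s_i$ and $t_j$ respectively. If, for some $R>1$,

$$\prod_{j=1}^m[1+(R-1)t_j]\le R^d\qquad\text{and}\qquad\sum_{i=1}^N\frac{Rs_i}{1+(R-1)s_i}\ge k+\frac13,$$

then the addition does not increase the probability of a majority for that mistake.

*Proof:* Count the experts who avoid the mistake. There is no majority for the mistake exactly when this count reaches $N-k+1$, and the addition raises that quota by $m-d\ge0$. For these counts and quotas, the two hypotheses are those of Theorem 1, part 1. ∎

## VII. Concluding Remarks

The product of odds and the threshold $(1+\sqrt5)/4$ in [10] are the cases $m=2$ and $m=3$ of the condition $L(R)\le1$. The condition can be checked with one product over the candidates. For independent votes and $R>1$, it is exact over even majority committees of mean odds at most $R$, and over odd ones when the candidates are equally accurate. For any quota it is sufficient when $B(R)\le k-\frac43$.

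Several questions remain. For odd committees and unequal candidates we have the sufficient conditions (4.3) and Theorem 4, but no exact one. The examples showing that $\frac43$ is best possible use $R$ near 1 and some experts worse than chance, so a smaller constant may suffice for competent experts. We do not claim that the constant in part 2 of Theorem 1 is best possible. Finally, all our results assume that the new votes are independent of the old ones.
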